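# Region-Based Lookahead for POMDPs with Few Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an exact algorithm for finite-horizon partially observable Markov decision processes that is exponentially faster than exhaustive lookahead whenever the number $r\ge2$ of hidden states is fixed. With $D=|A||Z|$ action-observation pairs and horizon $T$, lookahead from a given belief visits $D^T$ histories. Our zero-error randomized algorithm takes expected time $D^{(1-\delta)T}$, apart from a factor $(DT)^{O(\sqrt T)}$ and a polynomial in the input length. Here $\delta>1/(2r)$, and $D^{(1-\delta)T}\le 1.1^T D^{(1-1/r)T}$. The algorithm extends region-based pruning from a single cross-sum to a whole lookahead tree.

Under the randomized Strong Exponential Time Hypothesis, the coefficient $1-1/r$ cannot be lowered for any $r$. We prove this for $r$-state models whose action and observation sets are part of the input. We also prove it when $|A|,|Z|\ge2$ are fixed powers of two and the state may have an additional known component.

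## 1 INTRODUCTION

In a partially observable Markov decision process (POMDP), an agent chooses actions while receiving only noisy evidence about the state of the world. The basic computational task is to find the optimal value, and an optimal first action, for a given belief and horizon $T$. This task is PSPACE-complete (Papadimitriou & Tsitsiklis 1987), so exponential time is to be expected. We ask how large the exponent has to be.

There are two standard exact methods. Lookahead search expands all $(|A||Z|)^T$ histories. Bounds computed offline often shorten the search in practice (Ross et al. 2008), but they give no worst-case saving. Dynamic programming (DP) represents the value function by a set of vectors (Smallwood & Sondik 1973). Its usual worst-case bound is doubly exponential in $T$ (Pineau, Gordon, & Thrun 2006). For general rational data, we know of no earlier bound exponentially better than that of search, even with three states.

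Work on exact DP has concentrated on making one update cheaper. Incremental pruning removes useless vectors while a cross-sum is being formed (Cassandra, Littman, & Zhang 1997). Feng and Zilberstein (2004) describe the witness region of a cross-sum vector by a short list of constraints, and refine such regions recursively so that less remains to be decided inside each one. They close by noting that the cross-sum is not the only exponential part of the computation.

We apply their idea to the dependence on the horizon. For every fixed number $r$ of states, we reduce the leading exponential factor from $(|A||Z|)^T$ to at most
$$1.1^T\,(|A||Z|)^{(1-1/r)T}.$$
The precise bound, in Theorem 4, is an exponential saving for every $r$ and all $|A|,|Z|\ge2$. With three states, four actions and four observations, the base drops from $16$ to about $6.82$. The bound also covers large state spaces in which every reachable belief is supported on one of a listed family of $r$-state sets. Theorem 5 shows that the coefficient $1-1/r$ is optimal under the randomized Strong Exponential Time Hypothesis (SETH).

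Several ingredients are borrowed. The algorithm meets in the middle, in the manner of Horowitz and Sahni (1974). Its random sampling and ray shooting are adapted from point location among hyperplanes (Clarkson 1987; Mulmuley & Sen 1992; Chazelle & Friedman 1994). The new difficulty is that the decision boundaries of a lookahead tree bend wherever a later decision changes. We bound the number of intersections of such boundaries, and show how to locate beliefs among them at little more than that cost.

Section 2 defines the model, and Section 3 explains how search and pruning can be combined. Section 4 studies the regions of a lookahead tree. The algorithm is in Section 5, the lower bounds are in Section 6, and Section 7 concludes.

## 2 PARTIALLY OBSERVABLE MARKOV DECISION PROCESSES

A POMDP consists of:

- finite sets $S$, $A$ and $Z$ of states, actions and observations, with $|A|,|Z|\ge2$;
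- transition probabilities $P^a(s'|s)$;
- observation probabilities $O^a(z|s')$;
- rewards $R^a(s)$ and a discount factor $\beta\in(0,1]$.

An instance also specifies an initial belief $b_0$ and a horizon $T\ge1$. All numbers are rational, and $L$ is the input length.

It is convenient to leave beliefs unnormalized. For a nonnegative vector $y$ over $S$, let
$$(M^{a,z}y)(s')=O^a(z|s')\sum_s P^a(s'|s)\,y(s).$$
The optimal value functions are given by $V_0=0$ and
$$V_t(y)=\max_{a\in A}\Big\{R^a\cdot y+\beta\sum_{z\in Z}V_{t-1}(M^{a,z}y)\Big\}.\tag{1}$$
They are positively homogeneous. The *planning problem* is to compute $V_T(b_0)$ exactly, together with a maximizing action.

An instance has *width* $r$ if it comes with a list of subsets of $S$, called *blocks*, each of size at most $r$, such that every belief reachable from $b_0$ in one or more steps is supported in a block. Examples are:

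- models with $r$ states, including time-dependent ones;
- models in which each observation is possible in at most $r$ states;
- mixed-observability models (Ong et al. 2010) whose hidden component has $r$ values.

Throughout, $r\ge2$ is fixed and constants in $O(\cdot)$ may depend on it. By padding, we may assume that every block has exactly $r$ states. We write
$$m=r-1,\qquad D=|A||Z|,\qquad \gamma=m+\log_D\frac{m^m}{m!},\qquad g=D^{\gamma/m}.\tag{2}$$
Since $m^m/m!<e^m$ and $D\ge4$, we have $m\le\gamma<2m$.

## 3 COMBINING SEARCH AND PRUNING

Suppose we expand Equation (1) for only $T-t$ steps. What remains is to evaluate $V_t$ at $D^{T-t}$ beliefs.

For two states this is elementary. On a line segment, the number of linear pieces is subadditive under both sums and maxima (see, for example, Hrubeš & Yehudayoff 2021). Thus $V_t$ has at most $D^t$ pieces. They can be computed by merging sorted lists and then queried by binary search. Taking $t=\lfloor T/2\rfloor$ gives time about $D^{T/2}$.

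With more states, both halves of this argument fail. Overlaying two subdivisions can multiply their sizes, so iterating a one-step bound gives a doubly exponential estimate. Moreover, general structures for quickly finding the best of $n$ vectors have size about $n^{\lfloor r/2\rfloor}$ (Clarkson 1988). We therefore keep the lookahead tree and work with its regions directly.

## 4 REGIONS OF THE LOOKAHEAD TREE

Fix a block. Let $\mathcal B$ be the $m$-dimensional simplex of beliefs on it, with corners $e_1,\dots,e_r$.

A *node* $v$ is a history of fewer than $t$ action-observation pairs. Its *height* is $h(v)=t-|v|$, and its children are the histories $vaz$. Histories of length $t$ are *leaves* and have height $0$. Let $M^v$ be the product of the matrices along $v$, and define $\rho_{v,a}\in\mathbb R^r$ by
$$b\cdot\rho_{v,a}=\beta^{|v|}R^a\cdot M^vb.$$
Then $V_t(b)$ is the value at the root of the recursion
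$$V_v(b)=\max_a\Big\{b\cdot\rho_{v,a}+\sum_zV_{vaz}(b)\Big\},$$
in which leaves have value zero. The results of this section hold for arbitrary real vectors $\rho_{v,a}$.

### 4.1 PLANS AND THEIR REGIONS

A set $F$ of nodes is *closed* if it contains every node below each of its members. A *plan* $\pi$ on $F$ assigns an action to every node of $F$, including nodes that its own actions never reach. It determines vectors
$$Q^\pi_{v,a}=\rho_{v,a}+\sum_z\alpha^\pi_{vaz},\qquad \alpha^\pi_v=Q^\pi_{v,\pi(v)},$$
with zero vectors at the leaves. Its *region* is the polytope
$$\mathcal B(\pi)=\{b\in\mathcal B:\ b\cdot(\alpha^\pi_v-Q^\pi_{v,a})\ge0\ \text{ for all }v\in F,\ a\ne\pi(v)\}.\tag{3}$$
By induction on height, $b\in\mathcal B(\pi)$ exactly when $\pi$ chooses an optimal action for $b$ at every node of $F$. In that case $V_v(b)=b\cdot\alpha^\pi_v$. Equation (3) is the multi-step counterpart of the region intersections of Feng and Zilberstein.

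We break ties lexicographically, following Littman (1994). A *key* $f$ is a finite sequence of beliefs that ends with $\mathbf e=(e_1,\dots,e_r)$. It orders vectors lexicographically by their dot products with its members. This order is total and compatible with addition.

The plan $\pi_f$ is defined on all nodes from the bottom up. At each node it takes the action whose $Q$-vector is greatest under $f$, using the smallest action index if vectors are equal. We call these plans and their restrictions to closed sets *proper*.

A node $v$ is *stale* for $\pi$ at $b$ if $b$ violates a constraint of $\pi$ at $v$ or below $v$. Write $\mathrm{St}(\pi,b)$ for the set of stale nodes.

**Lemma 1.**

1. *$\mathrm{St}(\pi_f,b)$ is exactly the set of nodes on whose subtrees $\pi_f$ and $\pi_{(b,f)}$ differ.*
2. *If $b$ lies in the convex hull of $w_1,\dots,w_j$, then $\mathrm{St}(\pi,b)\subseteq\bigcup_i\mathrm{St}(\pi,w_i)$.*

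*Proof.* Suppose $v$ is not stale, and proceed upward through its subtree. At each node, the two plans have the same $Q$-vectors by induction. The choice of $\pi_f$ is best at $b$ and best under $f$, so it is also the choice under $(b,f)$. Conversely, $b$ satisfies every constraint of $\pi_{(b,f)}$, so agreement on the subtree implies that $v$ is not stale. Part 2 holds because the constraints are linear. ∎

### 4.2 COUNTING TIES

Write $\alpha_v(b)$ and $Q_{v,a}(b)$ for the vectors of the plan with key $(b,\mathbf e)$. By induction, $\alpha_v(b)$ is the greatest of all the vectors $\alpha^\pi_v$ under that key. Lexicographic inequalities are preserved by convex combinations, so each set $\{b:\alpha_v(b)=\alpha\}$ is convex.

For a set $I$ of nodes or leaves and a set $X\subseteq\mathcal B$, let $\#(I\mid X)$ be the number of distinct tuples $(\alpha_v(b))_{v\in I}$ with $b\in X$.

The first part of the next lemma bounds a large cross-sum by small ones. Weibel (2012) proved related identities for Minkowski sums. Our argument is the one used for the fractional Helly theorem (Matoušek 2002, Section 8.1).

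**Lemma 2.** *Let $X\subseteq\mathcal B$ be convex and of dimension at most $d\le m$.*

1. *If $|I|\ge d$, then $\#(I\mid X)\le\sum_{J\subseteq I,\ |J|=d}\#(J\mid X)$.*
2. *Suppose $|I|\le d$ and all heights in $I$ are at most $h$, where $h\ge1$. Then $\#(I\mid X)\le\sum_J\#(J\mid X)$, where $J$ runs over a list of at most $g^d$ sets. Each has at most $d$ members, all of height at most $h-1$. The list does not depend on $X$.*

*Proof.* Both parts are trivial for $d=0$, so let $d\ge1$.

(1) Choose one point of $X$ for each tuple. Let $K_{v,\alpha}$ be the convex hull of the chosen points at which $v$ has vector $\alpha$. This set is compact, and $v$ has vector $\alpha$ throughout it.

For a given tuple $(\alpha_v)$, the sets $K_{v,\alpha_v}$ have a common point. Regard $X$ as a subset of $\mathbb R^d$, and let $x$ be the lexicographically least common point. Apply Helly's theorem to these sets together with the convex set of points lexicographically below $x$. It shows that $x$ is already the least common point of some $d$ of the sets $K_{v,\alpha_v}$. Those $d$ members of $I$ and their vectors determine $x$, and $x$ determines the whole tuple.

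(2) Discard the leaves in $I$. There are at most $|A|^d$ choices of actions at the remaining nodes. Given the actions, the tuple on $I$ is determined by the tuple on at most $d|Z|$ children. Apply part 1 whenever there are more than $d$ children. The resulting list has length at most
$$|A|^d\binom{d|Z|}{d}\le D^d\,\frac{d^d}{d!}\le g^d.$$
The last step uses that $(d^d/d!)^{1/d}$ increases with $d$. Indeed, it is the geometric mean of the increasing numbers $1$ and $(1+1/j)^j$ for $1\le j<d$. ∎

A *tie* is a triple $(v,a,a')$ with $a\ne a'$. Consider a $d$-dimensional face $X_0$ of $\mathcal B$ and $d$ ties $(v_i,a_i,a_i')$, whose nodes need not be distinct. A point $w\in X_0$ is a *regular solution* if it is the only point $x$ in the affine hull of $X_0$ that satisfies
$$x\cdot\big(Q_{v_i,a_i}(w)-Q_{v_i,a'_i}(w)\big)=0,\qquad i=1,\dots,d.\tag{4}$$
The next theorem resembles Bézout's theorem, with $g^{h(v)}$ in the role of the degree of a tie.

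**Theorem 1.** *The number of regular solutions is at most $D^{O(1)}\prod_{i=1}^d g^{h(v_i)}$.*

*Proof.* Order the ties so that their heights satisfy $h_1\le\dots\le h_d$, and put $h_0=0$. Let $I_i$ consist of the $2|Z|$ children of $v_i$ under $a_i$ and $a_i'$.

For a regular solution $w$, let $X_j(w)$ be the set of $x\in X_0$ that satisfy the first $j$ equations of (4) and have the same vectors as $w$ on $I_1\cup\dots\cup I_j$. This set is convex. By regularity its dimension is at most $d-j$, and $X_d(w)=\{w\}$.

Let $\mathcal X_j$ be the family of distinct sets $X_j(w)$, and define
$$u_j(h)=\max_I\sum_{X\in\mathcal X_j}\#(I\mid X).$$
The maximum is over sets $I$ with at most $d-j$ members, all of height at most $h$. Then $u_0(0)\le1$, and the number of regular solutions is $u_d(h_d)$. Lemma 2(2) gives
$$u_j(h)\le g^{d-j}\,u_j(h-1).\tag{5}$$

For $j\ge1$, each $X\in\mathcal X_j$ arises from a unique $X'\in\mathcal X_{j-1}$. It is determined by $X'$ and by the tuple on $I_j$, which is constant on $X$. The sets $X$ arising from one $X'$ therefore satisfy
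$$\sum_X\#(I\mid X)\le\#(I\cup I_j\mid X').$$
If $I\cup I_j$ has more than $d-j+1$ members, apply Lemma 2(1) with that dimension. Summing over $X'$ gives
$$u_j(h_j)\le(m+2|Z|)^m\,u_{j-1}(h_j).\tag{6}$$

Alternating (5) and (6), we obtain
$$u_d(h_d)\le D^{O(1)}\prod_{j=1}^dg^{(d-j+1)(h_j-h_{j-1})}=D^{O(1)}g^{h_1+\dots+h_d}.\qquad∎$$

### 4.3 COUNTING VERTICES

The *weight* of a closed set is $W(F)=\sum_{v\in F}D^{h(v)}$.

**Theorem 2.** *There are at most $D^{O(1)}(1+W(F))^\gamma$ pairs $(\pi,w)$ in which $\pi$ is a proper plan on $F$ and $w$ is a vertex of $\mathcal B(\pi)$.*

*Proof.* Add a small multiple $\epsilon_{v,a}$ of the all-ones vector to each $\rho_{v,a}$. We first show that this does not decrease the number of pairs.

Let $\pi$ be proper, with key $(f_1,f_2,\dots)$. For small $\tau>0$, let $b_\pi$ be the belief proportional to $\sum_i\tau^if_i$. It is interior to $\mathcal B$, and it strictly satisfies each constraint of $\pi$ whose vector is nonzero.

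Let $\pi'$ be the plan on $F$ with key $(b_\pi,\mathbf e)$ in the perturbed tree. If the perturbation is small enough, induction on height shows that $\pi'$ always chooses an action whose unperturbed vector is $\alpha_v^\pi$. Thus $\pi'$ determines $\pi$. Constraints whose vector was zero become constant on $\mathcal B$, and they hold because they hold at $b_\pi$. The remaining constraints converge to those of $\pi$. Hence $\mathcal B(\pi')$ converges to $\mathcal B(\pi)$ in Hausdorff distance as the perturbation vanishes. A polytope sufficiently close to a given polytope has at least as many vertices.

Next, fix any plan on $F$. On the hyperplane $\sum_sb(s)=1$, consider the equations $b(s)=0$ and the equations obtained by making the constraints in (3) tight. The perturbation changes only the constant terms of the latter. It can change them arbitrarily, because their dependence on the numbers $\epsilon_{v,a}$ with $a\ne\pi(v)$ is triangular. By avoiding finitely many proper affine subspaces of perturbations, we may therefore assume the following for every plan: any $j$ of these equations have a solution set that is empty or of dimension $m-j$.

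Now let $w$ be a vertex of a region. Exactly $m$ equations hold at $w$. Suppose that $w$ has $m-d$ zero coordinates, and that $n_v$ actions are optimal for $w$ at $v$. Then $\sum_{v\in F}(n_v-1)=d$. So $w$ belongs to the regions of at most $\prod_vn_v\le2^m$ plans.

The plan with key $(w,\mathbf e)$ is one of them, and it too has $m$ tight equations at $w$. Hence $w$ is a regular solution of $d$ ties in $F$ on a $d$-dimensional face. Summing Theorem 1 over faces and ties bounds the number of pairs by
$$D^{O(1)}\Big(1+\sum_{v\in F}g^{h(v)}\Big)^m\le D^{O(1)}(1+W(F))^\gamma,$$
since $g^h=(D^h)^{\gamma/m}$ and $\gamma\ge m$. ∎

## 5 REGION-BASED LOOKAHEAD

We locate each belief in a sequence of nested regions, defined by larger and larger closed sets. Every region keeps a plan for the whole tree. There are few coarse regions, but their plans may need extensive repair at a given belief. There are many fine regions, but their plans need little repair.

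### 5.1 SAMPLING THE TREE

Let $t=K^2$ for an integer $K\ge1$, and put $p=1/(tD^K)$. Let $F_K$ contain all nodes. For $k=K-1,\dots,1$, mark each node of $F_{k+1}$ independently with probability $p$. Let $F_k$ consist of the marked nodes and all nodes below them. Put $F_0=\emptyset$.

**Lemma 3.** *There is a number $\mu=O(t\log D)$ such that, with probability at least $1/2$, both of the following hold.*

1. *$W(F_k)\le4Kt\,D^{kK}$ for every $k$.*
2. *For every key $f$, all $k<j$, and every $b\in\mathcal B(\pi_f|_{F_k})$,*
$$|\mathrm{St}(\pi_f,b)\cap F_j|\le\mu\,(2/p)^{j-k}.$$

*Proof.* We have $W(F_K)=tD^t$, and the subtree of $v$ has weight at most $tD^{h(v)}$. Each sampling round therefore multiplies the expected weight by at most $pt=D^{-K}$. By Markov's inequality, part 1 fails with probability at most $1/4$.

Let $\Pi$ be the number of proper plans on the whole tree. Theorem 2 gives $\ln\Pi=O(t\log D)$. By Lemma 1(1), there are at most $\Pi^2$ distinct sets $Y=\mathrm{St}(\pi_f,b)$. Put
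$$\mu=\max\{2K,\ 4\ln(4K\Pi^2)\}.$$

Fix $k\ge1$ and condition on $F_{k+1}$. If $x=|Y\cap F_{k+1}|$ is at least $2\mu/p$, Chernoff's bound shows that fewer than $px/2$ of these nodes are marked with probability at most $e^{-px/8}\le1/(4K\Pi^2)$. So, except with probability $1/4$, every $Y$ and every $k\ge1$ satisfy
$$|Y\cap F_{k+1}|\le(2/p)\max\{\mu,\ |Y\cap F_k|\}.\tag{7}$$
For $k=0$, inequality (7) follows from part 1, since $|F_1|\le4K/p$.

Finally, $b\in\mathcal B(\pi_f|_{F_k})$ means that $Y\cap F_k=\emptyset$. Iterating (7) proves part 2. ∎

### 5.2 EVALUATION BY REPAIR

The algorithm grows a tree of *cells* as beliefs arrive. A cell $C$ of level $k$ has a key $f_C$, the plan $\pi_C=\pi_{f_C}$ on all nodes, and the region $\mathcal B_C=\mathcal B(\pi_C|_{F_k})$.

The root cell has level $0$, key $\mathbf e$ and region $\mathcal B$. Any other cell $C$ has a parent $C^-$ and key $(b,f_{C^-})$ for some $b\in\mathcal B_{C^-}$. By Lemma 1, the two plans agree on $F_{k-1}$, so every constraint of $\mathcal B_{C^-}$ is a constraint of $\mathcal B_C$. We require the plans of siblings to differ on $F_k$. Hence distinct cells of level $k$ have distinct plans on $F_k$.

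The root stores all its actions and vectors. Every other cell stores them only on the set
$$E(C)=\mathrm{St}(\pi_{C^-},b),$$
and inherits the rest from its ancestors. For a vertex $w$ of $\mathcal B_C$, the cell stores $\mathrm{St}(\pi_C,w)$ the first time this list is requested. Lists are sorted so that their intersections with the sets $F_j$ are prefixes, which can be read without reading the rest.

Table 1 gives the algorithm. It uses two further routines.

FILTER$(C,x,Y,j)$ receives a set $Y\subseteq F_j$ that contains $\mathrm{St}(\pi_C,x)\cap F_j$. It tests the constraints of $\pi_C$ at the nodes of $Y$, and returns the nodes with a violation together with their ancestors in $F_j$. Since $F_j$ is closed, the result is exactly $\mathrm{St}(\pi_C,x)\cap F_j$.

CORNERS$(C,x)$ returns at most $2^m$ vertices of $\mathcal B_C$ whose convex hull contains $x\in\mathcal B_C$. It maintains a set of independent constraints that are tight at the current point, starting with none. When there are $m$, the point is a vertex. Otherwise it picks a direction $u\ne0$ that has coordinate sum zero and keeps these constraints tight. It uses SHOOT to move to the boundary in directions $u$ and $-u$, adds the blocking constraint, and recurses from both endpoints. This takes fewer than $2^{m+1}$ calls to SHOOT.

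Here a constraint *blocks* a ray if its left side decreases along the ray, and it does so at the point where that side is zero. The inequalities $b(s)\ge0$ count as constraints.

Table 1: Region-based evaluation of $V_t$. In the first three procedures, $C$ has level $k$.

```
procedure STALE(C, x, j)        // x in B_C; returns St(π_C, x) ∩ F_j
 1. Y ← union of LIST(C, w) ∩ F_j over all w in CORNERS(C, x)
 2. return FILTER(C, x, Y, j)

procedure LIST(C, w)            // w a vertex of B_C; returns St(π_C, w)
 3. if no list is stored for (C, w)
 4.     if k = 0 then Y ← F_K else Y ← E(C) ∪ STALE(C⁻, w, K)
 5.     store FILTER(C, w, Y, K)
 6. return a pointer to the stored list

procedure SHOOT(C, x, u)        // first constraint of B_C to block x + su, s ≥ 0
 7. if k = 0 return the first constraint b(s) ≥ 0 to block the ray
 8. ℓ ← SHOOT(C⁻, x, u);  x' ← the point where ℓ blocks the ray
 9. Y ← (E(C) ∩ F_k) ∪ STALE(C⁻, x', k)
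10. return the first to block among ℓ and the constraints of π_C at Y

procedure VALUE(b)
11. C ← the root cell
12. for k = 1, ..., K
13.     recompute the plan on STALE(C, b, k), bottom up, with key (b, f_C)
14.     if no child of C agrees with the result on F_k
15.         create one with key (b, f_C), by recomputing on STALE(C, b, K)
16.     C ← that child
17. return the dot product of b with the vector of π_C at the root node
```

Line 14 is a dictionary lookup. The list of recomputed nodes and their actions determines the new plan on $F_k$. By Lemma 1(1), that plan also determines the list.

**Theorem 3.** *Let $t$ be a positive perfect square. The exact values of $V_t$ at $N$ beliefs supported on one block can be computed in expected time*
$$(N+D^{\gamma t})\,(Dt)^{O(\sqrt t)}\,L^{O(1)},$$
*where $L$ also bounds the bit length of each belief.*

*Proof.* We prove correctness by induction on the level. Outside $E(C)$, the plans $\pi_C$ and $\pi_{C^-}$ have identical subtrees. Thus
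$$\mathrm{St}(\pi_C,x)\subseteq E(C)\cup\mathrm{St}(\pi_{C^-},x),$$
which justifies line 4. It also shows that every constraint of $\mathcal B_C$ omitted in line 10 holds at $x'$, and therefore on the whole segment from $x$ to $x'$. So SHOOT and CORNERS are correct. Lemma 1(2) then justifies STALE.

By Lemma 1(1), lines 13 and 15 compute $\pi_{(b,f_C)}$ on $F_k$ and on $F_K$, respectively. Hence $b\in\mathcal B_C$ throughout VALUE. At level $K$ the plan $\pi_C$ is optimal for $b$ at every node, so line 17 returns $V_t(b)$. None of this depends on the outcome of the sampling.

For the running time, assume the conclusions of Lemma 3. Let $\Xi$ denote any factor of the form $(Dt)^{O(K)}L^{O(1)}$.

All numbers have bit length polynomial in $L$ and $t$. The plan vectors have a common denominator of that length, and a vertex solves $m$ constraint equations. Every other point is obtained from a query or a vertex by $O(K)$ ray intersections, with directions computed from the constraints alone. In homogeneous coordinates, each intersection is the linear map $x\mapsto(\ell\cdot x)u-(\ell\cdot u)x$, which adds only polynomially many bits.

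Call an execution of lines 4–5 or of line 15 a *creation*, and charge creations separately. A call to SHOOT makes at most $2^{m+1}+1$ calls to SHOOT one level lower. The lists it reads have length $O(\mu/p)$ by Lemma 3, as do those read in line 13. Apart from creations, one call to VALUE or CORNERS therefore costs $\Xi$.

A creation at level $k\ge1$ reads $O(1)$ complete lists, each of length at most $\mu(2/p)^{K-k+1}$. Excluding further creations that it triggers, it costs $\Xi D^{t-kK}$. The same bound covers level $0$ and the initial construction of the tree.

By Theorem 2 and Lemma 3(1), there are at most $\Xi D^{\gamma kK}$ creations at level $k$. Their total cost is
$$\Xi\sum_{k=0}^K D^{\gamma kK}D^{t-kK}\le\Xi D^{\gamma t},$$
because $\gamma\ge1$.

If the resulting time bound is exceeded, we resample and restart. The expected number of attempts is at most two. ∎

### 5.3 THE PLANNING ALGORITHM

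**Theorem 4.** *Fix $r\ge2$, and let*
$$\delta=\frac1{1+\gamma}=\frac{1}{r+\log_D(m^m/m!)}.$$
*The planning problem for instances of width $r$, and in particular for POMDPs with $r$ states, has a zero-error randomized algorithm with expected running time*
$$D^{(1-\delta)T}\,(DT)^{O(\sqrt T)}\,L^{O(1)}.$$
*Moreover, $\delta>1/(2r)$ and $D^{1-\delta}\le1.1\,D^{1-1/r}$. For $r=2$ we have $\delta=1/2$.*

*Proof.* If $\delta T<1$, then $T<2r$ and ordinary search suffices. Otherwise take $t=\lfloor\sqrt{\delta T}\rfloor^2$, so that $\delta T-2\sqrt T\le t\le\delta T$.

Expand Equation (1) for $T-t\ge1$ steps. Assign each nonzero vector at the fringe to a block containing its support, and normalize it. Evaluate the beliefs of each block by Theorem 3, and back the values up to the root. There are at most $L$ blocks, and
$$D^{T-t}+D^{\gamma t}\le2D^{(1-\delta)T+2\sqrt T},$$
since $\gamma\delta=1-\delta$. This proves the time bound.

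The inequality $\delta>1/(2r)$ follows from $\gamma<2m$. Also,
$$\Big(\frac1r-\delta\Big)\ln D\le\frac{\ln(m^m/m!)}{(m+1)^2}<\ln1.1.$$
For $m\ge9$, the middle expression is below $m/(m+1)^2\le0.09$. For $m\le8$, its maximum is at $m=4$ and is less than $0.095$. ∎

## 6 LOWER BOUNDS

Randomized SETH (see Impagliazzo & Paturi 2001) asserts that for every $\varepsilon>0$ there is a $k$ for which $k$-SAT on $n$ variables has no bounded-error algorithm running in time $2^{(1-\varepsilon)n}\,\mathrm{poly}(n)$.

**Theorem 5.** *Assume randomized SETH. Fix $r\ge2$, $\varepsilon>0$ and a rational $\beta\in(0,1]$.*

1. *Fix $|A|,|Z|\ge2$ to be powers of two. No randomized algorithm solves the planning problem for instances of width $r$ in time $D^{(1-1/r-\varepsilon)T}L^{O(1)}$.*
2. *Let $A$ and $Z$ be part of the input. For no function $\psi$ does a randomized algorithm solve the planning problem for POMDPs with exactly $r$ states in time $\psi(T)\,D^{(1-1/r-\varepsilon)T}L^{O(1)}$. This holds even if the state never changes.*

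The reduction packs a truth assignment into a few large numbers, as do other low-dimensional lower bounds based on SETH (Williams 2018). Writing $m$ numbers of $t$ digits into the belief takes $mt$ steps. Reading them back takes only about $t$ steps, because a cross-sum can read different coordinates on different observation branches. This is the source of the ratio $m/(m+1)=1-1/r$.

### 6.1 SHIFT PROGRAMS

Let $n_A,n_Z\ge2$ be powers of two. In this subsection, $D=n_An_Z$. A *shift program* of depth $T$ has *modes* arranged in layers $0,\dots,T-1$, with one mode in layer $0$.

For each mode $q$ and each $0\le a<n_A$, there is an affine reward $R_{q,a}(x)$ on $\mathbb R^m$ with integer coefficients. Outside the last layer, each $0\le z<n_Z$ also specifies a shift $s_{q,a,z}\in\mathbb Z^m$ and a mode $q_{a,z}$ in the next layer. Mode $q$ computes
$$\Phi_q(x)=\max_a\Big\{R_{q,a}(x)+\sum_z\Phi_{q_{a,z}}(x+s_{q,a,z})\Big\},$$
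with the sum omitted in the last layer. The *value* of the program is $\Phi_q(0)$ for the first mode $q$.

Unused branches can be sent to modes that compute zero. One extra layer therefore forms the maximum of up to $n_A$ programs, or the sum of up to $n_Z$ programs. Adding an integer affine function, or multiplying by a positive integer, costs no depth.

**Lemma 4.** *Let $\varphi$ be a CNF formula with $n$ variables and $c$ clauses, and let $D^{mt}\ge2^n$. There is a shift program of depth*
$$rt+2+\lceil\log_{n_Z}c\rceil+\lceil\log_{n_A}n\rceil+\lceil\log_{n_Z}m\rceil$$
*whose value is $0$ if $\varphi$ is unsatisfiable and at least $1$ otherwise. It has $\mathrm{poly}(n,c,t)$ modes and numbers of $\mathrm{poly}(n,c,t,\log D)$ bits, and it can be constructed in time $D\cdot\mathrm{poly}(n,c,t,\log D)$.*

*Proof.* Identify the variables with distinct binary digits of $x\in\{0,\dots,D^t-1\}^m$. We may assume that every clause has between $1$ and $n$ literals.

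*Reading a digit.* For integer $j$, let $\chi(j)$ be $\lfloor j/2^i\rfloor\bmod2$, or its complement, or identically zero. Put
$$f(j)=j^2+\chi(j),\qquad w(j)=f(j+1)-2f(j)+f(j-1)\in\{0,\dots,4\}.$$
For a word $w$ of nonnegative weights, define $H_w(x)=\sum_jw(j)\max(0,x-j)$, with positions numbered from $0$. For the word $w(0),\dots,w(D^t-1)$ and every integer $0\le x<D^t$,
$$f(x)=f(0)+(f(0)-f(-1))\,x+H_w(x).$$

Split a word $w$ of length $D\ell$ into consecutive words $w_0,\dots,w_{D-1}$ of length $\ell$. For all real $x$,
$$H_w(x)=\max_a\Big\{\sum_{j<an_Z\ell}w(j)(x-j)+\sum_zH_{w_{an_Z+z}}\big(x-(an_Z+z)\ell\big)\Big\}.\tag{8}$$
Indeed, every expression in braces is at most $H_w(x)$. Equality holds when $an_Z\ell\le x\le(a+1)n_Z\ell$, and it holds for the first or last $a$ when $x$ is outside $[0,D\ell]$. A word of length one needs the single maximum $\max(0,w(0)x)$. Thus $f$ has a program of depth $t+1$.

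Equal subwords within a layer share a mode. If their length is at least $2^{i+1}$, all aligned subwords are equal by periodicity. Otherwise $\chi$ is constant on each subword's positions, so every weight except the first and last is $2$. Hence each layer needs at most $25$ modes. The affine sums in (8) telescope, because $w$ is a second difference, and so they can be computed in polynomial time.

*Testing the formula.* Let $U(x)=\sum_ix_i^2$, and write $[\,\cdot\,]$ for a truth value. A sum of $m$ digit programs computes $U(x)+[\text{literal}]$ for any literal. A maximum over literals computes $U(x)+[\text{clause}]$. Sum over the clauses, subtract $c-1$, and take the maximum with $cU(x)$. On the integer points under consideration, the result is
$$cU(x)+[\varphi(x)].$$

*Writing the assignment.* Precede this program by $mt$ layers, one for each base-$D$ digit of $x$. In the layer for digit $j$ of $x_i$, the pair $(a,z)$ adds $(an_Z+z)D^j$ to $x_i$. When $k$ of these layers remain, use the reward
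$$c\,n_Z^{k-1}\sum_z\big(U(x)-U(x+s_{q,a,z})\big),$$
which is affine in $x$. By induction, the value at each reachable $x$ is $c\,n_Z^kU(x)+N_k(x)$, where
$$N_0(x)=[\varphi(x)],\qquad N_k(x)=\max_a\sum_zN_{k-1}(x+s_{q,a,z}).$$
The program's value is the nonnegative integer $N_{mt}(0)$. Every assignment occurs on some path, so this integer is positive exactly when $\varphi$ is satisfiable. ∎

### 6.2 FROM PROGRAMS TO POMDPS

Consider a program of depth $T$ with $\bar q$ modes. Let $\Gamma\ge1$ bound the absolute values of its coefficients and shift coordinates. In both constructions below, all numbers have bit length polynomial in $T$ and $\log(\bar q\,n_Z\Gamma)$.

**Lemma 5.** *The program's value is $V_T(b_0)$ for an instance of width $r$ with $n_A$ actions, $n_Z$ observations and $r\bar qn_Z$ states.*

*Proof.* A state is a triple $(q,z,i)$ with $i\in\{0,\dots,m\}$, and it emits the observation $z$. A block fixes $q$ and $z$. We start in the first mode, with $z=0$ and $i$ uniform. Put $\eta_\ell=2^{-\ell}/(r^2\Gamma)$.

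Under action $a$ in layer $\ell<T-1$, draw the new $z$ uniformly and move to mode $q_{a,z}$. With probability $1/2$, keep $i$. Otherwise redraw it, giving each $i\ge1$ probability $1/r+\eta_\ell(s_{q,a,z})_i$ and giving $0$ the remainder. States in the last layer are absorbing.

The history determines the mode and the sum $x$ of the shifts so far. By induction, in layer $\ell$ the belief assigns probability $1/r+\eta_\ell x_i$ to each $i\ge1$. Every affine function of $x$ is therefore a linear function of the belief. Choose the expected reward to be $(n_Z/\beta)^\ell R_{q,a}(x)$. The scaling cancels the discount and the observation probabilities. ∎

To use only $r$ states, we also store the mode in the belief. Large rewards then force the agent to use the actions of the current mode.

**Lemma 6.** *There is a POMDP with $r$ unchanging states, $\bar qn_A+r$ actions and $n_Z+r$ observations for which $V_T(b_0)$ determines the program's value to within $1/4$.*

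*Proof.* Number the modes $1,\dots,\bar q$, with the first mode numbered $1$. The states are $0,\dots,m$. Put
$$\eta=\frac1{8r\bar q\,n_Z^T\,T^2\Gamma^3},\quad H=4r\bar q(\bar q+1)^2+1,\quad \zeta=\frac1{32r\bar q},\quad \theta=\frac{\zeta}{2\bar qn_ZTH}.$$

*Observations.* There is an action $(q,a)$ for each mode $q$ and program action $a$. Under it, observation $z$ has probability $\theta$ in state $0$. In state $i\ge1$, it has probability
$$\theta\,\frac{q_{a,z}}{q}\,\big(1+\eta(s_{q,a,z})_i\big).$$
With the remaining probability, one of $r$ extra observations reveals the state. Actions of the last layer always reveal it. So do $r$ further *quit* actions, one for each state. If $y^z$ denotes the vector $y$ after a nonrevealing observation $z$, then
$$\sum_z\|y^z\|_1\le2\bar qn_Z\theta\,\|y\|_1.\tag{9}$$

Let $b_0$ be uniform, and start from $y=rb_0=(1,\dots,1)$. Suppose we follow the program for $\ell$ steps without a revelation, reaching mode $q$ with total shift $x$. Then $y_0=\theta^\ell$ and $y_i=qy_0\prod(1+\eta s_i)$, where the product runs over the shifts taken. Call such a vector *valid for $q$*. Define
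$$\tilde x_i=\frac1\eta\Big(\frac{y_i}{qy_0}-1\Big).$$
The inequality $e^\sigma-1-\sigma\le\sigma^2$ for $0\le\sigma\le1$ gives, for valid vectors and $i\ge1$,
$$|\tilde x_i-x_i|\le\eta T^2\Gamma^2,\qquad |y_i/y_0-q|\le1/4,\qquad \|y\|_1\le2r\bar q\,y_0.\tag{10}$$

*Rewards.* On nonnegative vectors, define the linear *guards*
$$G_q(y)=2qy_1-q^2y_0-(2\bar q+1)\|y\|_1,\qquad G'_i(y)=-H\sum_{j\ne i}y_j.$$
The coefficients of $G_q$ lie in $[-(\bar q+1)^2,-1]$. At a vector valid for $q$, the guard $G_q$ exceeds every other guard by at least $y_0/2$. For $G'_i$ this follows from (10) and the choice of $H$. For another mode $q'$ it follows from
$$G_q(y)-G_{q'}(y)=y_0\big[(y_1/y_0-q')^2-(y_1/y_0-q)^2\big].$$

Give quit action $i$ the reward $\Lambda G'_i(y)$. Give action $(q,a)$ of layer $\ell$ the reward
$$\Lambda G_q(y)-\beta\Lambda\sum_zG_{q_{a,z}}(y^z)+(\beta\theta)^{-\ell}\,y_0R_{q,a}(\tilde x),\tag{11}$$
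omitting the sum in the last layer. Each term is linear in $y$. By (9), the middle term is at most $\zeta\Lambda\|y\|_1$ in absolute value. Choose $\Lambda$ large enough that the same is true of the last term, for every action and every $y\ge0$.

*Optimal actions.* All rewards now lie in $[-\Lambda H,0]$. Once the state is revealed, its quit action earns zero, so the remaining value is zero. By (9), the continuation value after any action is therefore at most $\zeta\Lambda\|y\|_1$ in absolute value.

At a valid vector, the total value of any action thus differs from $\Lambda$ times its guard by at most $3\zeta\Lambda\|y\|_1<\Lambda y_0/4$. Hence only actions of the current mode can be optimal.

The guard terms in (11) then telescope. It follows that $rV_T(b_0)-\Lambda G_1(1,\dots,1)$ is the program's value with $\tilde x$ used in place of $x$ in the rewards. Any policy collects at most $n_Z^T$ of these rewards. By (10), the total error is at most $n_Z^T\,m\Gamma\,\eta T^2\Gamma^2<1/4$. ∎

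*Proof of Theorem 5.* We may assume $\varepsilon<1/2$. Let $\varphi$ be a $k$-CNF formula, so that $c=O(n^k)$.

For part 1, take $t=\lceil n/(m\log_2D)\rceil$ and apply Lemmas 4 and 5. The instance has polynomial length and horizon $T=rt+O(k\log n)$. Thus $D^T=2^{rn/m}\,\mathrm{poly}(n)$. The supposed algorithm would decide $\varphi$ in time $2^{(1-\varepsilon r/m)n}\,\mathrm{poly}(n)$, for every $k$.

For part 2, suppose the dependence on the input length is $L^C$. Fix a large constant $t$, take $n_A=n_Z=2^{\lceil n/(2mt)\rceil}$, and apply Lemmas 4 and 6. For large $n$, the horizon is at most $rt+5$. The input length, the construction time and $|A||Z|$ are all at most $2^{n/(mt)}\,\mathrm{poly}(n)$. The supposed algorithm would run in time $2^{\lambda n}\,\mathrm{poly}(n)$, where
$$\lambda=\frac{(1-1/r-\varepsilon)(rt+5)+C}{mt}\le1-\varepsilon+\frac{5+C}{mt}.$$
For $t$ large enough, independently of $k$, this is at most $1-\varepsilon/2$. Both conclusions contradict randomized SETH. ∎

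## 7 CONCLUSIONS

Carrying region-based reasoning across the horizon gives an exponential worst-case improvement over lookahead search for every fixed number $r$ of hidden states. Under randomized SETH, the best possible coefficient of $T$ in the exponent of $|A||Z|$ is $1-1/r$.

For instances of width $r$ with $|A|$ and $|Z|$ fixed powers of two, the upper and lower exponential bases agree when $r=2$. For larger $r$ they differ by a factor of at most $1.1$, and we do not know whether this factor can be removed.

The results are asymptotic and concern exact values. The algorithm uses exponential memory and has a large subexponential overhead, and we have not tested it experimentally. Whether a similar saving is possible in polynomial space remains open.
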